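\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]
\newtheorem{note}{Note}[section]
\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\oP}{o_{\mathbf{P}}}
\newcommand{\OP}{O_{\mathbf{P}}}
\newcommand{\Fb}{\overline{F}}

\begin{document}

\begin{center}
\textbf{\Large Confidence sets for coupled risk measures without moment or second-order conditions}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\begin{quote}
\noindent\textbf{Abstract.} Gaussian inference for risk measures built from $L$-functionals requires either a finite variance, or a second-order condition together with a threshold tuned to the unknown tail. We construct a confidence set that requires neither. It ranks the studentized estimator from one large block of data among those from a fixed number of smaller blocks. We find a necessary and sufficient condition on the loss distribution for all such sets to have their nominal asymptotic levels. The condition holds whenever the asymptotic variance is finite, for every regularly varying tail that leaves the functionals finite, and for some tails that lie in no domain of attraction. For the net premium, the level is attained uniformly over all Pareto laws with a finite mean. In the stable domains of index between one and two, the set improves on the accuracy of the empirical estimator by any prescribed factor, and we prove that no procedure valid under regular variation can gain an unbounded factor. For tails that do not oscillate, an unbounded gain is obtained by capping $k=o(\log^2 n)$ observations, and this range of $k$ is sharp.
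\end{quote}

\section{\bf Introduction}
\label{sect-1}

Let $X$ be a non-negative loss with cumulative distribution function (cdf) $F$, survival function $\Fb=1-F$ and quantile function $Q(t)=\inf\{x:F(x)\ge t\}$. Many premiums and inequality indices are assembled from two $L$-functionals
\[
L_i[F]=\int_0^1 H_i\circ Q(1-s)\,\psi_i(s)\,ds,\qquad i=1,2,
\]
where $H_i:[0,\infty)\to[0,\infty)$ is non-decreasing and left-continuous, and $\psi_i\ge0$ is a weight function. Necir and Zitikis (2011) named
\[
\Pi[F]=\mathcal H(L_1[F],L_2[F])
\]
a coupled risk measure. A single functional corresponds to $\psi_2=0$ and $\mathcal H(x,y)=x$. In the following examples, $L_1$ is the component that is more sensitive to large losses.

\begin{example}\label{ex-1}\rm
The choice $H_1(x)=x$ and $\psi_1(s)=rs^{r-1}$, with $0<r\le1$, gives the proportional hazards transform (PHT) $\int_0^\infty\Fb(x)^r dx$. For $r=1$ this is the net premium $\EE[X]$. For $r<1$, division by $L_2[F]=\EE[X]$ gives the relative PHT.
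\end{example}

\begin{example}\label{ex-2}\rm
For a non-decreasing function $w$, take $H_1(x)=xw(x)$, $H_2=w$ and $\psi_1=\psi_2=1$. Then $L_1/L_2$ is the weighted premium $\EE[Xw(X)]/\EE[w(X)]$.
\end{example}

\begin{example}\label{ex-3}\rm
Let $L_1$ and $L_2>0$ be the averages of $Q$ over $(p,1)$ and $(0,p)$. Then $L_1$ is the conditional tail expectation (CTE/TVaR), $L_1/((1-p)L_1+pL_2)$ is its relative version, and $1-L_2/L_1$ is the Zenga curve at $p$. The Gini index is $1-L_2/L_1$ with $H_i(x)=x$, $\psi_1=1$ and $\psi_2(s)=2s$.
\end{example}

The purpose of a limit theory for these quantities is to locate $\Pi[F]$ from independent observations $X_1,\dots,X_n$. To use the existing Gaussian theory, one must first know a good deal about the tail: whether the asymptotic variance is finite, that the tail index is below the critical value at which $L_1$ diverges, and how fast the tail approaches a power law. We ask how much of this knowledge is really needed, and obtain the following answers.

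None of it is needed for validity. We construct confidence sets that involve no estimate of the tail index and no intermediate sequence, and we characterize the distributions for which they have their nominal asymptotic levels (Theorem \ref{th-main}). First-order regular variation is enough, and so is a finite variance. Under infinite variance, and below the critical index, the sets can also improve on the accuracy of the empirical estimator by any fixed factor (Theorem \ref{th-length}). Additional knowledge is needed precisely to make this factor unbounded, and the usual second-order condition does not by itself supply it (Theorem \ref{th-imposs}). The qualitative assumption that the tail does not oscillate does supply it (Corollary \ref{cor-log}).

Section \ref{sect-2} reviews earlier work and constructs the confidence set. Section \ref{sect-3} contains the results, Section \ref{sect-4} illustrates them, and Section \ref{sect-5} contains the proofs.

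\section{\bf Constructing a confidence set for $\Pi[F]$}
\label{sect-2}

The classical interval is centred at the empirical estimator $\Pi[F_n]$ and uses normal quantiles. For the mean, the studentized estimator is asymptotically standard normal only in the normal domain of attraction (Gin\'e et al., 1997); for $L$-statistics, see Mason and Shorack (1992). In the other stable domains the ordinary bootstrap fails as well (Athreya, 1987).

One remedy replaces the largest $k$ observations by a fitted Pareto tail. It is due to Peng (2001, 2004) for the mean and to Necir and Zitikis (2011) for coupled risk measures; Brahimi et al. (2013) give a bias-reduced version. These authors assume the first-order condition
\begin{equation}\label{first}
\lim_{s\downarrow0}\frac{H_1\circ Q(1-us)}{H_1\circ Q(1-s)}=u^{-\gamma},\qquad u>0,
\end{equation}
with $\gamma>0$ in a restricted range. They also assume the second-order condition that the error in \eqref{first} is $A(1/s)\{u^{-\gamma}(u^{-\omega}-1)/\omega+o(1)\}$, where $\omega\le0$, the case $\omega=0$ is read as a limit, and $A\to0$ has constant sign. The sequence $k\to\infty$ must then be adapted to the unknown function $A$.

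A second remedy is subsampling (Romano and Wolf, 1999; Bai et al., 2016). For the mean, Hall and LePage (1996) gave sufficient conditions for resampling that reach outside the domains of attraction, and Chiang et al. (2023) obtained uniform results for stable indices bounded away from one. These intervals are bounded, so they cannot be uniformly valid even over Pareto laws with a finite mean (Section \ref{sect-4}). M\"uller (2020) used a fixed number of extreme observations to refine the $t$-test under finite variance.

We work under the following assumptions, with $\Fb(x)>0$ for all $x$.
\begin{itemize}
\item[(A1)] Each $\psi_i$ is piecewise Lipschitz on every interval $[s,1]$, $s>0$, and $H_i\circ Q(1-\cdot)$ is Lipschitz near the jumps of $\psi_i$. Near zero, $\psi_1$ is positive and continuously differentiable, with $s\psi_1'(s)/\psi_1(s)\to r-1$ for some $r>0$. The function $\psi_2$ either has the same property, with its own index, or vanishes near zero.
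\item[(A2)] $H_1$ is not ultimately constant, and for every $\eta>0$ we have $\psi_2(\Fb(x))\,dH_2(x)\le\eta\,\psi_1(\Fb(x))\,dH_1(x)$ on some half-line $[x_\eta,\infty)$.
\item[(A3)] $L_1[F]<\infty$, and $\mathcal H$ is twice continuously differentiable near the point $(L_1[F],L_2[F])$, with $\partial_1\mathcal H\ne0$ there.
\end{itemize}
In Examples \ref{ex-1}--\ref{ex-3} they place no restriction on the tail except $L_1[F]<\infty$.

For a cdf $K$, let $c[K]$ be the gradient of $\mathcal H$ at $(L_1[K],L_2[K])$. The variance of the influence function of $\Pi$ at $K$ is
\[
\sigma^2[K]=\iint\big\{\overline K(x)\wedge\overline K(y)-\overline K(x)\overline K(y)\big\}\,w_K(dx)\,w_K(dy),
\]
where $w_K(dx)=\one\{0<\overline K(x)<1\}\sum_i c_i[K]\,\psi_i(\overline K(x))\,dH_i(x)$. When $K$ is an empirical cdf, this is a finite double sum of spacings (cf. Jones and Zitikis, 2003).

Choose a number $\lambda>1$ and integers $k\ge1$ and $1\le\ell\le B/2$. Put $m_1=\lfloor n/(\lambda+B)\rfloor$. Split the sample into blocks $1,\dots,B$ of size $m_1$ and a block $0$ of size $m_0=n-Bm_1\sim\lambda m_1$. In block $j$, cap all observations at the $k$th largest one, and let $\widehat F_j$ be the resulting empirical cdf. Nothing is changed when $k=1$. Define
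\[
\widehat\Pi_j=\Pi[\widehat F_j],\qquad S_j=\frac{\sigma[\widehat F_j]}{\sqrt{\text{size of block }j}},\qquad T_j(\pi)=\frac{\widehat\Pi_j-\pi}{S_j},
\]
with $T_j=0$ if the expression is undefined. With the rank
\[
R_n(\pi)=\#\{1\le j\le B:\ T_j(\pi)<T_0(\pi)\},
\]
our confidence set is
\[
C_n=\{\pi:\ \ell\le R_n(\pi)\le B-\ell\}.
\]
Its nominal level is $1-2\ell/(B+1)$, which is $95\%$ for $B=39$ and $\ell=1$.

If $S_0<S_j$ for all $j\ge1$, then $C_n$ is the interval between the $\ell$th smallest and the $\ell$th largest of the numbers
\begin{equation}\label{cross}
\Pi_j^*=\frac{S_j\widehat\Pi_0-S_0\widehat\Pi_j}{S_j-S_0}=\Pi[F]+\frac{T_0-T_j}{1/S_0-1/S_j}.
\end{equation}
Here and below, $T_j$ and $R_n$ without an argument are evaluated at $\pi=\Pi[F]$. Formula \eqref{cross} extrapolates two estimates to zero standard error. It removes any bias that amounts to the same number of standard errors in both blocks, which is why no Pareto tail has to be fitted.

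\begin{note}\rm
The rank argument is that of Monte Carlo tests (Dwass, 1957), and the inversion follows Fieller (1954). Bertail et al. (1999) compared several block sizes to estimate a rate of convergence. Ibragimov and M\"uller (2010), Canay et al. (2017) and Kuchibhotla et al. (2024) use a fixed number of blocks when the limit is symmetric or its median bias is controlled. Here the limits are skewed and biased by unknown amounts, and they need not exist.
\end{note}

\section{\bf Establishing the asymptotic level and length of $C_n$}
\label{sect-3}

We call the construction \emph{exact} if $R_n$ converges in distribution to the uniform law on $\{0,\dots,B\}$. In that case $\PP(\Pi[F]\in C_n)\to1-2\ell/(B+1)$.

\begin{lemma}\label{lem-rank}
Suppose that every subsequence contains a further one along which, for some constants $p_n$ and $q_n>0$, the variables $(T_0-p_n)/q_n$ and $(T_1-p_n)/q_n$ converge in distribution to the same atomless law. Then the construction is exact.
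\end{lemma}

Indeed, the blocks are independent, so the $B+1$ normalized statistics converge jointly to independent and identically distributed variables without ties, and the rank is continuous at such configurations.

It remains to find out when two block sizes behave alike. Let $F^s$ be the cdf of $\min\{X,Q(1-s)\}$, and define the \emph{bias-to-noise function}
\[
\beta(s)=\frac{|\Pi[F]-\Pi[F^s]|}{\sqrt s\,\sigma[F^s]}
\]
for small $s>0$. Capping at the $k$th largest of $m$ observations creates a bias of about $\sqrt k\,\beta(k/m)$ standard errors. Our condition is that $1+\beta$ is slowly varying:
\begin{equation}\label{S}
\lim_{s\downarrow0}\frac{1+\beta(us)}{1+\beta(s)}=1\qquad\text{for every }u>0.
\end{equation}
It involves the first component only. To make this explicit, put
\begin{gather*}
Y(s)=\int_{\{s<\Fb(x)<1\}}\psi_1(\Fb(x))\,dH_1(x),\qquad b(s)=\int_0^s\big(Y(v)-Y(s)\big)\,dv,\\
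V(s)=sY^2(s)+\int_s^1Y^2(v)\,dv,\qquad \theta(s)=\frac{b(s)}{\sqrt{sV(s)}}.
\end{gather*}
For the net premium, $Y(s)=Q(1-s)-Q(0+)$. We shall see in \eqref{equiv} that $\beta/\theta$ has a positive finite limit, so $\beta$ may be replaced by $\theta$ in \eqref{S}.

Our first theorem shows that this one scalar condition forces the tail to be locally a power law, with an index that may drift. For a sequence $s_n\to0$, write
\[
y_n(u)=\frac{\sqrt{s_n}\,Y(us_n)}{\sqrt{V(s_n)}},\qquad V_n(u)=\frac{V(us_n)}{V(s_n)},\qquad b_n(u)=\frac{b(us_n)}{\sqrt{s_nV(s_n)}}.
\]

\begin{theorem}\label{th-shape}
Let $s_n\to0$, and allow $F$ to depend on $n$. Assume that $\theta(s_n)\to\theta_*\in[0,\infty]$ and that $(1+\theta(us_n))/(1+\theta(s_n))\to1$ for every $u>0$. Define $\kappa\in[0,1/2]$ by
\begin{equation}\label{kappa}
\theta_*^2=\frac{(1-\kappa)(1-2\kappa)}{2\kappa^2}.
\end{equation}
Then, for every $u>0$,
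\[
y_n(u)\to y(u)=\sqrt{\frac{1-2\kappa}{2-2\kappa}}\;u^{\kappa-1},\qquad V_n(u)\to u^{2\kappa-1},
\]
and $b_n(u)=\theta(s_n)u^\kappa+o(1+\theta(s_n))$.
\end{theorem}

The next theorem is our main result.

\begin{theorem}\label{th-main}
Assume (A1)--(A3).
\begin{enumerate}
\item If \eqref{S} holds, then the construction is exact for all fixed $k$, $\lambda$ and $B$.
\item If \eqref{S} fails, then there is $\lambda>1$ such that, for all $B$ and $\ell$,
\[
\lim_{k\to\infty}\liminf_{n\to\infty}\PP(\Pi[F]\in C_n)=0.
\]
\end{enumerate}
Hence \eqref{S} is necessary and sufficient for all the sets $C_n$ to have their nominal asymptotic levels.
\end{theorem}

\begin{corollary}\label{cor-rv}
Assume (A1)--(A3). Condition \eqref{S} holds in each of the following cases.
\begin{enumerate}
\item $V$ is slowly varying at zero; in particular, $V(0+)<\infty$. This case is equivalent to $\beta(s)\to0$.
\item Condition \eqref{first} holds with any $\gamma>0$. Then $\gamma\le r$, and $\theta(s)$ converges to the value $\theta_*$ given by \eqref{kappa} with $\kappa=\min\{r-\gamma,1/2\}$.
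\end{enumerate}
\end{corollary}

For the mean, case (1) is the normal domain of attraction (Cs\"org\H o et al., 1986). Thus Student's statistic is asymptotically standard normal when $1+\beta$ tends to one, whereas $C_n$ only needs $1+\beta$ to vary slowly. Case (2) includes the critical index $\gamma=r$. The passage between the regimes is uniform.

\begin{theorem}\label{th-unif}
Let $\Pi=L_1$ with $\psi_1(s)=rs^{r-1}$. Let $\mathcal C$ be a class of cdfs on which $L_1<\infty$ and $Y(1/4)\ge(1+\eta)Y(1/2)>0$ for a fixed $\eta>0$. If \eqref{S}, written with $\theta$, holds uniformly over $\mathcal C$, then for all fixed $k,\lambda,B,\ell$,
\[
\sup_{F\in\mathcal C}\Big|\PP_F(\Pi[F]\in C_n)-\Big(1-\frac{2\ell}{B+1}\Big)\Big|\to0.
\]
\end{theorem}

We turn to the diameter $|C_n|$, which we compare with $a_n=\sigma[F^{1/n}]/\sqrt n$.

\begin{theorem}\label{th-length}
Assume (A1)--(A3).
\begin{enumerate}
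\item If $\beta(s)\to0$, then, with $Z_{1:B}\le\dots\le Z_{B:B}$ denoting standard normal order statistics,
\[
\frac{|C_n|}{a_n}\to_d\frac{\sqrt{\lambda+B}}{\sqrt\lambda-1}\,\big(Z_{B+1-\ell:B}-Z_{\ell:B}\big).
\]
\item Let $\theta(s)\to\theta_*\in(0,\infty)$, so that $0<\kappa<1/2$. Then $(\Pi[F_n]-\Pi[F])/a_n$ has an atomless limit law. For every $\eta>0$ there is a constant $K$ such that, for all sufficiently large fixed $k$,
\[
\limsup_{n\to\infty}\PP\big(|C_n|>Kk^{\kappa-1/2}a_n\big)\le\eta.
\]
\end{enumerate}
\end{theorem}

In case (1) the length approaches that of the classical normal interval of the same level when $B$ and $\lambda/B$ are large. In case (2) the gain over the empirical estimator is of order $k^{1/2-\kappa}$, which can be made as large as we wish. No procedure whatever can turn this into an unbounded gain and remain valid.

\begin{theorem}\label{th-imposs}
Let $\Pi$ be the PHT, and let $J=(\max\{r-1/2,0\},r)$. Let $D_n$ be any confidence sets such that $|D_n|=\oP(a_n)$ whenever $\Fb(x)$ is ultimately a multiple of $x^{-1/\gamma'}$ with $\gamma'\in J$. Then for every $\gamma\in J$ there is a cdf $F$ that satisfies \eqref{first} and the second-order condition with $\omega=0$, and for which
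\[
\liminf_{n\to\infty}\PP_F(\Pi[F]\in D_n)=0.
\]
\end{theorem}

This applies to the intervals based on a fitted Pareto tail, for every intermediate sequence $k$ chosen in advance and for every data-driven choice that retains their faster rate. It does not contradict the limit theorems behind them, in which $k$ depends on $F$. The obstruction is oscillation, as our last two results show.

\begin{theorem}\label{th-grow}
Assume (A1)--(A3), and let $k=k_n\to\infty$ and $k/n\to0$. If
\begin{equation}\label{Sk}
\sqrt k\,\log\frac{1+\beta(uk/n)}{1+\beta(k/n)}\to0
\end{equation}
locally uniformly in $u>0$, then the construction is exact. If in addition $\beta$ has a positive finite limit, then $|C_n|=\OP(\sigma[F^{k/n}]/\sqrt n)=\oP(a_n)$.
\end{theorem}

Call the pair $(\Pi,F)$ \emph{non-oscillating} if the two functions $t^{\pm2}(1+\beta(e^{-t}))$ are ultimately monotone. Neither a rate nor a direction of monotonicity is prescribed.

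\begin{corollary}\label{cor-log}
Let $k\to\infty$ and $k/n\to0$. The construction is exact for every non-oscillating pair satisfying (A1)--(A3) if and only if $k=o(\log^2n)$.
\end{corollary}

\begin{note}\label{note-hardy}\rm
Elements of a Hardy field are ultimately monotone, and every Hardy field extends to one that contains the constants and is closed under integration, exponentiation and real algebraic operations (Rosenlicht, 1983). So the pair is non-oscillating when $\mathcal H$ is rational and the functions $\psi_i(e^{-t})$ and $H_i\circ Q(1-e^{-t})$ lie in a common Hardy field. This covers Examples \ref{ex-1} and \ref{ex-3} with Pareto, Burr, Fr\'echet, log-gamma, lognormal and Weibull losses.
\end{note}

\section{\bf Bias-to-noise functions: illustrative examples}
\label{sect-4}

\subsection*{PHT}

Under \eqref{first}, Corollary \ref{cor-rv} covers the PHT and the relative PHT whenever they are finite. We have $\beta\to0$ for $\gamma\le r-1/2$, a positive finite limit for $r-1/2<\gamma<r$, and $\beta\to\infty$ for $\gamma=r$. The same set $C_n$ serves in all three regimes.

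For the net premium and the Pareto laws $Q(1-s)=s^{-\gamma}$, $0<\gamma<1$, we have $Y(s)=s^{-\gamma}-1$, $Y(1/4)\ge2Y(1/2)$ and
\[
\theta^{-2}(s)=2(1-\gamma)^2\int_1^{1/s}v^{-2\gamma}\,\frac{1-(sv)^\gamma}{\gamma}\,dv.
\]
Let $s\to0$ and $\gamma\to\gamma_0\in[0,1]$. If $\gamma_0>1/2$, the integral tends to $1/(\gamma_0(2\gamma_0-1))$, so $\theta(us)/\theta(s)\to1$. If $\gamma_0\le1/2$, the bound $(1-x^\gamma)/\gamma\ge1-x$ and Fatou's lemma give $\theta\to0$. Theorem \ref{th-unif} therefore applies to the whole family.

\subsection*{The critical index}

When \eqref{S} holds with $\beta\to\infty$, the set $C_n$ keeps its level but ceases to be informative. For large $\pi$ we have $R_n(\pi)=\#\{j:S_j<S_0\}$, which is then asymptotically uniform by Lemma \ref{lem-fixed} below. So $C_n$ is unbounded with probability tending to its nominal level.

This is the unavoidable price of uniform validity, by the argument of Gleser and Hwang (1987) and Dufour (1997). Fix $n$ and let $\gamma\uparrow1$ in the Pareto family. The law of the sample converges in total variation, while the mean tends to infinity. A set with coverage at least $p$ for all $\gamma<1$ is thus unbounded with probability at least $p$ at $\gamma=1$. In particular, every interval that is always bounded has worst-case coverage zero at every sample size.

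\subsection*{CTE/TVaR, inequality indices and weighted premiums}

For all the measures of Example \ref{ex-3}, $Y(s)$ is an affine function of $Q(1-s)$ for small $s$, and \eqref{S} is the same condition as for the net premium. It holds for every loss with a finite variance and every regularly varying loss with a finite mean. For the weighted premium the same is true with $Xw(X)$ in place of $X$. For instance, the Esscher weight $w(x)=e^{hx}$ and a gamma loss with unit rate give \eqref{first} with $\gamma=h$, so all $0<h<1$ are covered.

\subsection*{Beyond regular variation}

Consider the net premium with $Q(1-e^{-t})=\exp\int_0^t\gamma(x)\,dx$ and $\gamma(x)=\frac34+\frac18\sin\log(1+x)$. This law is in no domain of attraction. Dominated convergence gives
\[
\theta^2(e^{-t})=\frac{\gamma(t)(2\gamma(t)-1)}{2(1-\gamma(t))^2}+o(1),
\]
so \eqref{S} holds. In contrast, the log-periodic tail $Q(1-s)=s^{-3/4}\exp(\frac12\sin\log s)$ is not locally a power law, and it violates \eqref{S} by Theorem \ref{th-shape}.

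\section{\bf Proofs}
\label{sect-5}

We start with Theorem \ref{th-shape}, which is deterministic. Three lemmas then describe a single block, using the quantile and Poisson representations of Cs\"org\H o et al. (1986) and Mason and Shorack (1992). The remaining results follow from them, except for Theorem \ref{th-imposs}, which is proved separately. For Karamata's theorem we refer to Bingham et al. (1987).

\begin{proof}[\textbf{Proof of Theorem \ref{th-shape}}]
The functions $y_n$ and $V_n$ are non-increasing, $b_n$ is non-decreasing, $V_n(1)=1$ and $b_n(1)=\theta(s_n)$. For $0<u<v$, the definitions give
\begin{equation}\label{ident}
\begin{aligned}
b_n(v)-b_n(u)&=\int_u^vy_n+uy_n(u)-vy_n(v)\ \ge\ u\big(y_n(u)-y_n(v)\big),\\
V_n(u)-V_n(v)&=\int_u^vy_n^2+uy_n^2(u)-vy_n^2(v),
\end{aligned}
\end{equation}
as well as
\begin{equation}\label{ident2}
uy_n^2(u)\le V_n(u),\qquad b_n^2(u)=\theta^2(us_n)\,uV_n(u).
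\end{equation}

Suppose that $\theta_*=0$. For $v\ge1$ we have $V_n(v)\le1$, so $b_n(v)\to0$. For $u<v$ it follows that $y_n(u)\le v^{-1/2}+b_n(v)/u$. As $v$ is arbitrary, $y_n(u)\to0$, and \eqref{ident} gives $V_n(u)\to1$.

Now let $\theta_*>0$, so that $\theta(us_n)/\theta(s_n)\to1$. For $u<1$, the bound $b_n(u)\le b_n(1)$ gives $uV_n(u)\le1+o(1)$. Thus $V_n$, $y_n$ and $b_n-b_n(1)$ are locally bounded. By Helly's theorem it suffices to identify their pointwise limits along a subsequence. The limits satisfy \eqref{ident}. Denote the first two by $V_*$ and $y_*$.

If $\theta_*=\infty$, then $b_n(u)/b_n(1)\to1$, and \eqref{ident2} gives $V_*(u)=1/u$.

If $\theta_*<\infty$, then $b_n\to b_*$ with $b_*^2=\theta_*^2uV_*$. Both functions are positive, because $V_*\ge1$ on $(0,1]$ and $b_*\ge\theta_*$ on $[1,\infty)$. The non-decreasing functions $2\log b_*$ and $-\log V_*$ add up to $\log(\theta_*^2u)$, so both are locally Lipschitz. By \eqref{ident}, so is $y_*$, and $b_*'=-uy_*'$ and $V_*'=-2y_*b_*'$ almost everywhere. Put $z=uy_*/b_*$, which lies in $[0,1/\theta_*]$ by \eqref{ident2}. Differentiation gives
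\[
\frac{ub_*'}{b_*}=\frac1{2+2\theta_*^2z},\qquad
uz'=z-(1+z)\frac{ub_*'}{b_*}=\frac{2\theta_*^2z^2+z-1}{2+2\theta_*^2z}.
\]
The last expression has one zero $z_*$ on $[0,\infty)$, is negative to its left, and is positive to its right. If $z(u_0)\ne z_*$, then $z$ moves away from $z_*$ for $u>u_0$, with $|uz'|$ bounded away from zero. It would leave $[0,1/\theta_*]$, which is impossible. Hence $z\equiv z_*$, and $ub_*'/b_*$ is a constant $\kappa\in(0,1/2)$. The two equations now give $z_*=\kappa/(1-\kappa)$ and \eqref{kappa}. Therefore $b_*(u)=\theta_*u^\kappa$ and $V_*(u)=u^{2\kappa-1}$.

In both cases, \eqref{ident} gives $dV_*=u\,d(y_*^2)$, and $y_*(\infty)=0$ by \eqref{ident2}. Integration yields $y_*=y$.
\end{proof}

\subsection*{Notation for one block}

Write $c=c[F]$. Dividing $\mathcal H$ by $c_1$ at most changes the signs of all the $T_j$, which affects none of the arguments. We thus assume $c_1=1$.

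Let $g_i(s)=\int_0^s\psi_i$. Let $\nu_i$ be the image of $dH_i$ under $\Fb$, restricted to $(0,1)$, and let $\mu_i(dv)=\psi_i(v)\nu_i(dv)$. By Fubini's theorem, $L_i[F]=H_i(0)g_i(1)+\int g_i(\Fb)\,dH_i$, and
\[
Y(s)=\mu_1(s,1),\qquad b(s)=\int_{(0,s]}v\,\mu_1(dv),\qquad V(s)=\iint_{(s,1)^2}(v\wedge w)\,d\mu_1\,d\mu_1.
\]
Near zero we have $g_1(s)\sim s\psi_1(s)/r$ and $g_2(s)\le Cs\psi_2(s)$, where $C$ denotes a generic constant. By (A2), $b(s)>0$, and $\mu_2\le o(1)\mu_1$ on $(0,s]$ as $s\to0$. By (A3), $Y$ is integrable. Consequently $b(s)\to0$ and $sV(s)\le sY(s)\int_0^1Y\to0$.

With $U$ uniform on $(0,1)$, $\sigma^2[F^s]$ is the variance of $\sum_ic_i[F^s]\,\mu_i(U\vee s,1)$, and $c[F^s]\to c$. If $V(0+)=\infty$, the centring and the second component are negligible, so $\sigma^2[F^s]\sim V(s)$. If $V(0+)<\infty$, then $\sigma^2[F^s]$ converges, and the limit is positive because $\mu_1+c_2\mu_2$ is not the zero measure. Hence, for a constant $\varsigma>0$ that equals one when $V(0+)=\infty$,
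\begin{equation}\label{equiv}
\sigma^2[F^s]\sim\varsigma^2V(s),\qquad \Pi[F]-\Pi[F^s]\sim\frac{b(s)}r,\qquad \beta(s)\sim\frac{\theta(s)}{r\varsigma}.
\end{equation}

Fix $\delta>0$ so small that $Y(\delta)>0$, that $\mu_2\le\mu_1$ on $(0,\delta]$, and that
\begin{equation}\label{lip}
|\psi_i(v')-\psi_i(v)|\le C\psi_i(v)\,|v'/v-1|\quad\text{for }v\le\delta,\ |v'/v-1|\le1/2.
\end{equation}
Assumption (A1) also gives, as $h\to0$,
\begin{equation}\label{body}
\int_{(\delta,1)}\ \sup_{|v'-v|\le h}|\psi_i(v')-\psi_i(v)|\,\nu_i(dv)=O(h).
\end{equation}

Consider a block $X_j=Q(1-U_j)$, $1\le j\le m$, and drop the block index. Let $G(v)=m^{-1}\#\{j:U_j<v\}$ and $\tau=U_{k:m}$. The capped empirical survival function at $x$ is $G(v)\one\{v>\tau\}$ with $v=\Fb(x)$. Thus $L_i[\widehat F]-L_i[F]=\Delta_i(0,1)$, where, for an interval $I$,
\[
\Delta_i(I)=\int_I\big\{g_i(G(v))\one\{v>\tau\}-g_i(v)\big\}\,\nu_i(dv).
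\]
Put $\widehat c=c[\widehat F]$ and $\widehat\mu(dv)=\one\{v>\tau\}\sum_i\widehat c_i\psi_i(G(v))\nu_i(dv)$, and define
\[
\widehat\Sigma(I,I')=\int_I\int_{I'}\big\{G(v\wedge w)-G(v)G(w)\big\}\,\widehat\mu(dw)\,\widehat\mu(dv).
\]
This is a covariance, so it obeys the Cauchy--Schwarz inequality, and its value at $I=I'=(0,1)$ is $\widehat\sigma^2=\sigma^2[\widehat F]$. Define $\Sigma_{\widetilde c}$ in the same way, with $G(v)$ replaced by $v$ and $\widehat\mu$ by $\sum_i\widetilde c_i\mu_i$.

\begin{lemma}\label{lem-mid}
Let $s=s_m\to0$ and $ms\to\infty$.
\begin{enumerate}
\item[(a)] $\epsilon:=\sup_{v\ge s}|G(v)/v-1|=\OP((ms)^{-1/2})$.
\item[(b)] On the event $\tau\le s$ we have $\Delta_i(s,1)=\Lambda_i+\oP(\sqrt{V(s)/m})$, where $\Lambda_i=\int_{(s,1)}(G(v)-v)\mu_i(dv)$. Moreover, $\EE[\Lambda_i^2]\le CV(s)/m$, and $\sqrt m\sum_ic_i\Lambda_i/\sigma[F^s]\to_d\mathcal N(0,1)$.
\item[(c)] Let $\widehat c$ and a random vector $\widetilde c$ be $\OP(1)$. Uniformly over $I=(t,1)$ and $I'=(t',1)$ with $t,t'\in[s\vee\tau,\delta]$,
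\[
\widehat\Sigma(I,I')-\Sigma_{\widetilde c}(I,I')=\OP\big((ms)^{-1/2}+|\widehat c-\widetilde c|\big)\sqrt{V(t)V(t')}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The process $G(v)/v$ is a reverse martingale with mean one and variance at most $1/(mv)$ (Shorack and Wellner, 1986). Doob's inequality gives (a). We may therefore work on the event $\epsilon\le1/2$.

By \eqref{lip}, the part of $\Delta_i(s,1)-\Lambda_i$ coming from $(s,\delta]$ is bounded by $C\int_{(s,\delta]}(G(v)-v)^2v^{-1}\mu_i(dv)$. The mean of this bound is at most $CY(s)/m$, which is $o(\sqrt{V(s)/m})$ because $sY^2(s)\le V(s)$. The part from $(\delta,1)$ is $\OP(1/m)$, by \eqref{body} and $\sup_v|G(v)-v|=\OP(m^{-1/2})$. Next, $\Lambda_i$ is the centred average of the variables $\mu_i(U_j\vee s,1)$. They have second moment at most $CV(s)$ and are bounded by $CY(s)=o(\sqrt{mV(s)})$. Lindeberg's theorem and \eqref{equiv} complete the proof of (b).

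In (c), the two kernels lie between $0$ and $C(v\wedge w)$, and they differ by at most $C\epsilon(v\wedge w)$. On $(s\vee\tau,\delta]$, the two measures differ by at most $\OP(\epsilon+|\widehat c-\widetilde c|)\mu_1$, by \eqref{lip}. On $(\delta,1)$, their difference has total variation $\OP(m^{-1/2}+|\widehat c-\widetilde c|)$, by \eqref{body}. Now apply the Cauchy--Schwarz inequality for the kernel $v\wedge w$, and use $V(t)\ge V(\delta)>0$.
\end{proof}

Let $N$ be a unit Poisson process with arrival times $\Gamma_1<\Gamma_2<\cdots$. Let $M=-dy$, with $y$ from Theorem \ref{th-shape}, and define
\begin{align*}
\xi&=\int_0^\infty f(v)\,M(dv),\qquad f(v)=\frac{N(v)^r\one\{v>\Gamma_k\}-v^r}{rv^{r-1}},\\
\zeta^2&=\iint_{(\Gamma_k,\infty)^2}N(v\wedge w)\Big(\frac{N(v)N(w)}{vw}\Big)^{r-1}M(dv)\,M(dw).
\end{align*}
Almost surely $N(v)-v=O(v^{1/2+\eta})$ for every $\eta>0$. So the first integral converges absolutely when $0<\kappa<1/2$, and $0<\zeta<\infty$ when $0\le\kappa<1/2$.

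\begin{lemma}\label{lem-fixed}
Let $k$ be fixed, let the assumptions of Theorem \ref{th-shape} hold with $s_m=1/m$, and put $h_m=\sqrt{V(1/m)/m}$.
\begin{enumerate}
\item[(a)] If $\kappa=1/2$, then $T\to_d\mathcal N(0,1)$ and $S/a_m\to1$ in probability.
\item[(b)] If $0<\kappa<1/2$, then $(\widehat\Pi-\Pi[F],\,S)/h_m\to_d(\xi,\zeta)$. Both $\xi$ and $\xi/\zeta$ are atomless.
\item[(c)] If $\kappa=0$, then $(T/\theta(1/m),\,S/h_m)\to_d(-1/(r\zeta),\,\zeta)$, and $\zeta$ is atomless.
\end{enumerate}
\end{lemma}

\begin{proof}
Realize the order statistics as $U_{j:m}=\Gamma_j/\Gamma_{m+1}$, and fix $u>0$. By Theorem \ref{th-shape}, $M_m=-dy_m$ converges vaguely on $(0,\infty)$ to the atomless measure $M$. With $I=(0,u/m]$ we have $\Delta_1(I)/h_m=\int_{(0,u]}f_m\,dM_m$, where
\[
f_m(v)=\frac{m\{g_1(G(v/m))\one\{v>m\tau\}-g_1(v/m)\}}{\psi_1(v/m)}.
\]
Almost surely, $f_m\to f$ boundedly on compact subsets of $(0,\infty)$, and uniformly on those that avoid the points $\Gamma_j$. On $(0,\Gamma_1/2]$ we have $f_m(v)=-(1+o(1))v/r$ uniformly, and the integral of $v$ with respect to $M_m$ is given by $b_m$. Theorem \ref{th-shape} thus yields
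\begin{equation}\label{top}
\frac{\Delta_1(I)}{h_m}\to\int_0^uf\,dM\quad(\kappa>0),\qquad
\frac{\Delta_1(I)}{h_m\theta(1/m)}\to-\frac1r\quad(\kappa=0).
\end{equation}
For the second component, the integrand is $O(v)$ on $(0,u]$ and the measure is $o(1)M_m$. So $\Delta_2(I)=o(h_m(1+\theta(1/m)))$.

These statements remain true in probability, with $\int_0^\infty$ in place of $\int_0^u$, when $u=u_m\to\infty$ slowly enough. Put $s=u_m/m$. Together with Lemma \ref{lem-mid}(b), they give $\Delta_i(0,1)=\OP(h_m+b(1/m))=\oP(1)$. Hence $\widehat c\to c$ in probability, and
\[
\widehat\Pi-\Pi[F]=\sum_i(c_i+\oP(1))\,\Delta_i(0,1).
\]
The argument used for \eqref{top} now shows that, for fixed $u$, $\widehat\Sigma(I,I)/V(1/m)$ converges in probability to the integral defining $\zeta^2$, restricted to $(\Gamma_k,u]^2$. Slowing $u_m$ down further, we obtain convergence to $\zeta^2$. We can also ensure that $V(s)/V(1/m)\to1$ when $\kappa=1/2$.

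If $\kappa=1/2$, then $M=0$, so the interval $(0,s]$ is negligible in both $\widehat\Pi$ and $S$. Part (a) follows from Lemma \ref{lem-mid}(b,c) and \eqref{equiv}. If $\kappa<1/2$, then $V(s)/V(1/m)\to0$, so the same lemma shows that $(s,1)$ is negligible. This gives the limits in (b) and (c).

It remains to exclude atoms. Given $(\Gamma_j)_{j>k}$, the variable $\Gamma_k$ has a density, so $D=\int_{\Gamma_k}^{\Gamma_{k+1}}(k/v)^{r-1}M(dv)$ is conditionally atomless. We can write
\[
\xi=kD/r+E_0,\qquad \zeta^2=k(D+E_1)^2+E_2,
\]
where $E_0$, $E_1>0$ and $E_2>0$ depend only on $(\Gamma_j)_{j>k}$. Thus $\xi$ and $\zeta$ are atomless. For every real $t$, the polynomial $\xi^2-t^2\zeta^2$ in $D$ is not identically zero, since $\xi$ is non-constant and has a real root while $\zeta^2$ has none. So $\xi/\zeta=t$ has probability zero.
\end{proof}

\begin{lemma}\label{lem-large}
Let $k\to\infty$ and $k/m\to0$. With probability tending to one,
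\begin{equation}\label{expan}
T=-\sqrt k\,\beta(\tau)+Z_1+\beta(\tau)Z_2,
\end{equation}
where $Z_1$ and $Z_2$ are $\OP(1)$. Suppose in addition that the assumptions of Theorem \ref{th-shape} hold with $s_m=k/m$. If $\kappa=1/2$, then $Z_1\to_d\mathcal N(0,1)$. If $\kappa<1/2$, then $(Z_1,Z_2)$ has a non-singular centred normal limit that depends only on $\kappa$ and $r$.
\end{lemma}

\begin{proof}
Equation \eqref{expan} is an identity for
\[
Z_1=\frac{\sqrt m\,(\widehat\Pi-\Pi[F^\tau])}{\widehat\sigma},\qquad
Z_2=\sqrt k\,\Big(1-\sqrt{\frac{m\tau}k}\,\frac{\sigma[F^\tau]}{\widehat\sigma}\Big).
\]
We have $m\tau/k=1+\OP(k^{-1/2})$ and $L_i[\widehat F]-L_i[F^\tau]=\Delta_i(\tau,1)$. By \eqref{lip} and Lemma \ref{lem-mid}(a) with $s=k/(2m)$,
\begin{equation}\label{near}
\Delta_i(\tau,2k/m]=\OP\big(\sqrt{\tau/m}\;Y(\tau)\big).
\end{equation}
Together with Lemma \ref{lem-mid}(b) for $s=2k/m$, this gives $\Delta_i(\tau,1)=\OP(\sqrt{V(\tau)/m})$, which is $\oP(k^{-1/2})$ because $\tau V(\tau)\to0$. So $\widehat c-\widetilde c=\oP(k^{-1/2})$ for $\widetilde c=c[F^\tau]$, and Lemma \ref{lem-mid}(c) gives $\widehat\sigma/\sigma[F^\tau]=1+\OP(k^{-1/2})$. Thus $Z_1$ and $Z_2$ are $\OP(1)$.

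If $\kappa=1/2$, then $\tau Y^2(\tau)/V(\tau)\to0$ and $V(\tau)/V(2k/m)\to1$ in probability. The term \eqref{near} is negligible, and Lemma \ref{lem-mid}(b) gives the limit of $Z_1$.

Let $\kappa<1/2$. Then $V(0+)=\infty$ and $\varsigma=1$. The tail empirical process $\sqrt k\{(m/k)G(vk/m)-v\}$ converges weakly, uniformly on compact sets, to a Brownian motion $W(v)$ (de Haan and Ferreira, 2006, Section 5.1). Evaluating it at $v=m\tau/k$ shows that, jointly, $\sqrt k(m\tau/k-1)\to_d-W(1)$.

Split $(\tau,1)$ at $uk/m$, where $u\ge2$. By Lemma \ref{lem-mid}(b,c), deleting $(uk/m,1)$ from all the integrals changes $Z_1$ and $\sqrt k(\widehat\sigma^2-\sigma^2[F^\tau])/\sigma^2[F^\tau]$ by $\OP(u^{\kappa-1/2})+\oP(1)$, where the $\OP$ bound is uniform in $u$. On $(\tau,uk/m]$, the second component and the product term of the kernel contribute $\oP(1)$ to both quantities. On this interval we also have, uniformly,
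\[
\frac{\psi_1(G(v))}{\psi_1(v)}-1=(r-1+\oP(1))\Big(\frac{G(v)}v-1\Big).
\]
Letting $m\to\infty$ and then $u\to\infty$, we obtain the joint limits
\begin{align*}
Z_1&\to_d\int_1^\infty W\,dM,\\
2Z_2&\to_dW(1)+\iint_{(1,\infty)^2}\Big\{W(v\wedge w)+2(r-1)(v\wedge w)\frac{W(v)}v\Big\}M(dv)M(dw).
\end{align*}
Both are integrals of $W$ against finite signed measures on $[1,\infty)$. The first measure is non-zero and atomless, while the second has an atom at $1$. They are linearly independent, so the limit is non-singular.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th-main}}]
The function $\sqrt s\,(1+\theta(s))=\sqrt s+b(s)/\sqrt{V(s)}$ is non-decreasing. Hence, if \eqref{S} holds for $\theta$, it holds locally uniformly in $u$.

(1) Given a subsequence, pass to a further one along which $\theta(1/m_1)$ converges in $[0,\infty]$. Since $m_0\sim\lambda m_1$, we have $1+\theta(1/m_0)\sim1+\theta(1/m_1)$. Lemma \ref{lem-fixed} therefore applies to both block sizes with the same $\kappa$. Now use Lemma \ref{lem-rank} with $p_n=0$, taking $q_n=1$ if $\kappa>0$ and $q_n=\theta(1/m_1)$ if $\kappa=0$.

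(2) If \eqref{S} fails, there are $u>1$, $1<q<\sqrt u$ and $s_j\to0$ such that the ratio $(1+\theta(us_j))/(1+\theta(s_j))$ is either at least $q^3$ for all $j$, or at most $q^{-3}$ for all $j$. In the first case put
\[
I_j^0=[q^{-2}s_j,\,s_j],\qquad I_j^1=[us_j,\,q^2us_j],\qquad\lambda=uq^2.
\]
In the second case put
\[
I_j^0=[s_j,\,q^2s_j],\qquad I_j^1=[q^{-2}us_j,\,us_j],\qquad\lambda=uq^{-2}.
\]
By the monotonicity noted above, for all $t_0\in I_j^0$ and $t_1\in I_j^1$ the ratio $(1+\theta(t_1))/(1+\theta(t_0))$ is at least $q$ in the first case and at most $1/q$ in the second. If $p_j$ is the geometric midpoint of $I_j^1$, then that of $I_j^0$ is $p_j/\lambda$.

Suppose that $\liminf_n\PP(\Pi[F]\in C_n)>\eta>0$ for infinitely many $k$. For each such $k$, choose $j\ge k$ so large that the coverage exceeds $\eta$ at $n=\lceil(\lambda+B)k/p_j\rceil$. Along these pairs $(k,n)$ we have $k\to\infty$ and $k/m_1\sim p_j\to0$. With probability tending to one, the threshold $\tau$ of block $0$ lies in $I_j^0$ and the other thresholds lie in $I_j^1$. By \eqref{expan} and \eqref{equiv}, every block satisfies
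\[
1-r\varsigma\,T/\sqrt k=(1+\theta(\tau))(1+\oP(1)).
\]
So, with probability tending to one, $T_0$ is strictly the largest or strictly the smallest of the statistics. The coverage tends to zero, a contradiction.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor-rv}}]
(1) With $d=Y(s/2)-Y(s)$, we have $b(s)-b(s/2)\le sd$ and $V(s/2)-V(s)\ge sd^2/2$. If $V$ is slowly varying, it follows that $b(s)-b(s/2)=o(\sqrt{sV(s)})$. Summing over $s,s/2,s/4,\dots$ gives $\theta\to0$. The converse is contained in Theorem \ref{th-shape}.

(2) Put $K(s)=H_1\circ Q(1-s)$. Finiteness of $L_1$ gives $\gamma\le r$, and integration by parts gives
\[
Y(s)=\psi_1(s)K(s)+\int_s^\delta K(v)\psi_1'(v)\,dv+O(1).
\]
If $r-\gamma>1/2$, then $Y$ is square integrable and (1) applies. Otherwise let $\kappa=r-\gamma$. Karamata's theorem gives $Y\sim\gamma\psi_1K/(1-\kappa)$, which is regularly varying with index $\kappa-1$. It also gives
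\[
\frac{sY^2(s)}{V(s)}\to\frac{1-2\kappa}{2-2\kappa},\qquad\frac{sY(s)}{b(s)}\to\frac{\kappa}{1-\kappa}.
\]
Hence $\theta\to\theta_*$, and \eqref{S} follows when $\kappa>0$. When $\kappa=0$, both $b(s)\sim\int_0^sY$ and $\sqrt{sV(s)}\sim\sqrt2\,sY(s)$ are slowly varying, and so is $\theta$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th-unif}}]
It suffices to prove exactness along every sequence of cdfs from $\mathcal C$. Theorem \ref{th-shape} allows such sequences. In Lemmas \ref{lem-mid} and \ref{lem-fixed}, a fixed $F$ was needed for the limit of $T$ in three places only.

The first is the linearization of $\mathcal H$, which is now linear. The second is the treatment of $(\delta,1)$. For the power weight, \eqref{lip} holds on all of $(0,1)$ with a constant depending only on $r$, so this interval can be taken empty. The third is the bound $V(s)\le C\sigma^2[F^s]$. For $s\le1/4$, the variable $Y(U\vee s)$ has median $Y(1/2)$ and variance
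\[
\sigma^2[F^s]\ge\big(Y(1/4)-Y(1/2)\big)^2/8\ge\eta^2Y^2(1/2)/8.
\]
A mean differs from a median by at most one standard deviation, so the bound holds with $C$ depending only on $\eta$. The proof of Theorem \ref{th-main}(1) now applies without change.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th-length}}]
(1) By Lemma \ref{lem-fixed}(a) and the slow variation of $V$, we have $S_j/a_n\to\sqrt{\lambda+B}$ for $j\ge1$ and $S_0/a_n\to\sqrt{(\lambda+B)/\lambda}$ in probability. The $T_j$ are asymptotically independent and standard normal, and \eqref{cross} gives the result.

(2) The claim about $\Pi[F_n]$ is Lemma \ref{lem-fixed}(b) with $k=1$. By Theorem \ref{th-shape}, $a_n\sim h_n$ is regularly varying with index $-\kappa$. So $(\Pi_j^*-\Pi[F])/a_{m_1}$ converges in distribution, jointly in $j$ and with the normalized $S_j$, to
\begin{equation}\label{limcross}
\frac{\xi_0/\zeta_0-\xi_j/\zeta_j}{\lambda^\kappa/\zeta_0-1/\zeta_j},
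\end{equation}
where the $(\xi_j,\zeta_j)$ are independent copies of $(\xi,\zeta)$.

Now let $k\to\infty$. Both $\Gamma_k/k-1$ and $\sup_{v\ge k/2}|N(v)/v-1|$ are $\OP(k^{-1/2})$. Since $\iint_{(u,\infty)^2}(v\wedge w)\,dM\,dM=u^{2\kappa-1}$, we get $\zeta=k^{\kappa-1/2}(1+\OP(k^{-1/2}))$. Since $\int_0^uv\,M(dv)=\theta_*u^\kappa$ and $\EE\int_{k/2}^\infty|N(v)-v|\,M(dv)=O(k^{\kappa-1/2})$, we get $\xi=-\theta_*k^\kappa/r+\OP(k^{\kappa-1/2})$. The numerator of \eqref{limcross} is therefore $\OP(1)$, and its denominator is $(\lambda^\kappa-1+\oP(1))k^{1/2-\kappa}$. In particular, the denominator is positive with probability tending to one, so the description of $C_n$ by \eqref{cross} applies. This proves the bound.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th-imposs}}]
We iterate a tail perturbation of the kind used by Hall and Welsh (1984). Put $\alpha=1/\gamma$. For a positive step function $\phi$, consider
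\[
\Fb(x)=\exp\Big(-\int_0^{\log x}(\alpha+\phi(t))\,dt\Big),\qquad x\ge1.
\]
Let $F_{(2)}$ correspond to a constant $\phi\le\alpha/2$ so small that $1/(\alpha+\phi)\in J$.

At stage $j\ge3$ we have a cdf $F_{(j-1)}$ whose function $\phi$ is ultimately a constant $\phi_0$. For large $n$, let $x_n$ be its quantile of order $1-1/n$. Then $a_n'=x_nn^{-r}$ tends to zero and has the same order as $a_n$. Fix $j^2$ distinct numbers $p\in[1-2/j,\,1-1/j]$, and obtain $F_{n,p}$ by multiplying $\phi$ by $p$ beyond $\log x_n$. We have
\[
\Pi[F_{n,p}]=\int_0^{x_n}\Fb_{(j-1)}(x)^r\,dx+\frac{a_n'}{r(\alpha+p\phi_0)-1}.
\]
These values are at least $4\eta a_n'$ apart, for some $\eta>0$ that does not depend on $n$. Let $I_p$ be the interval of radius $\eta a_n'$ around $\Pi[F_{n,p}]$. A set of diameter less than $\eta a_n'$ meets at most one $I_p$. By assumption, for every large $n$ there is thus a $p$ such that $D_n$ meets $I_p$ with probability at most $2/j^2$ under $F_{(j-1)}$.

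Write $\alpha_0=\alpha+\phi_0$ and $\alpha_1=\alpha+p\phi_0$. The likelihood ratio of the sample, for $F_{n,p}$ against $F_{(j-1)}$, has second moment
\[
\Big(1+\frac1n\,\frac{(\alpha_0-\alpha_1)^2}{\alpha_0(2\alpha_1-\alpha_0)}\Big)^n\le e^{1/2}<2.
\]
By the Cauchy--Schwarz inequality, $D_n$ meets $I_p$ with probability at most $2/j$ under $F_{n,p}$. Choose such an $n=n_j$, and put $F_{(j)}=F_{n,p}$ and $I_{(j)}=I_p$.

Let $F$ be the limiting cdf. It agrees with $F_{(j)}$ up to $x_{n_{j+1}}$. So samples of size $n_j$ from the two laws are at most $n_j/n_{j+1}$ apart in total variation, and $|\Pi[F]-\Pi[F_{(j)}]|\le a'_{n_{j+1}}/(r\alpha-1)$. At each stage, take $n_{j+1}\ge jn_j$ so large that the last bound is smaller than the radius of $I_{(j)}$, and that successive jumps of $\phi$ are at least one apart. Then $\Pi[F]\in I_{(j)}$ and $\PP_F(\Pi[F]\in D_{n_j})\le3/j$.

Finally, $\phi(t)\to0$ because $\prod_j(1-1/j)=0$, and $\phi(t+x)/\phi(t)\to1$ locally uniformly in $x$. The derivative of $\log Q(1-e^{-t})$ is $1/(\alpha+\phi)$, evaluated at $\log Q(1-e^{-t})$. It thus has the form $\gamma+A(e^t)$, where $A$ is negative, tends to zero, and $|A|$ is slowly varying. Integration gives
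\[
\frac{Q(1-us)}{Q(1-s)}=u^{-\gamma}\big\{1-A(1/s)(\log u+o(1))\big\},
\]
which is \eqref{first} together with the second-order condition for $\omega=0$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th-grow}}]
Put $\beta_n=\beta(k/n)$, and pass to a subsequence along which it converges in $[0,\infty]$. By \eqref{Sk} and \eqref{equiv}, Theorem \ref{th-shape} applies at $k/m_0$ and at $k/m_1$ with the same $\kappa$. In each block, $n\tau/k$ converges in probability to a positive constant, so $\sqrt k(\beta(\tau)-\beta_n)=\oP(1+\beta_n)$. Equation \eqref{expan} becomes
\[
\frac{T+\sqrt k\,\beta_n}{1+\beta_n}=\frac{Z_1+\beta_nZ_2}{1+\beta_n}+\oP(1).
\]
By Lemma \ref{lem-large}, the right-hand side has the same non-degenerate normal limit in every block. Lemma \ref{lem-rank} gives exactness.

If $\beta$ has a positive finite limit, then $T_0-T_j=\OP(1)$, and $V$ is regularly varying with index $2\kappa-1\in(-1,0)$. Hence $S_0/S_j\to\lambda^{-\kappa}<1$ in probability, and $S_j$ is of order $\sigma[F^{k/n}]/\sqrt n=o(a_n)$. Equation \eqref{cross} completes the proof.
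\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor-log}}]
Let the pair be non-oscillating. The function $t^2(1+\beta(e^{-t}))$ tends to infinity, so it is ultimately non-decreasing. Suppose that $t^{-2}(1+\beta(e^{-t}))$ were also ultimately non-decreasing. Then $\sum_j1/\theta(e^{-j})<\infty$. But
\[
b(es)-b(s)\le esY(s)\le e\,b(s)/\theta(s),
\]
so $b(e^{-j})$ would stay bounded away from zero, which is false. Hence the second function is ultimately non-increasing. The two monotonicity properties give, for large $t$ and $t'$,
\[
\Big|\log\frac{1+\beta(e^{-t'})}{1+\beta(e^{-t})}\Big|\le2\,\Big|\log\frac{t'}t\Big|.
\]
The left-hand side of \eqref{Sk} is therefore $O(\sqrt k/\log(n/k))$, which tends to zero when $k=o(\log^2n)$.

For the converse, take the net premium and $Q(1-s)=1/(sz^2)$, where $z=\log(e^2/s)$. This pair is non-oscillating by Note \ref{note-hardy}. We have $\Pi[F]-\Pi[F^s]=z^{-1}-z^{-2}$ and $s\sigma^2[F^s]=z^{-4}(2+4/z+O(z^{-2}))$, so
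\[
\beta(s)=(z-2)/\sqrt2+O(1/z).
\]
The thresholds $\tau_0$ and $\tau_1$ of blocks $0$ and $1$ thus satisfy $\beta(\tau_0)-\beta(\tau_1)\to(\log\lambda)/\sqrt2$ in probability. Lemma \ref{lem-large}, with $\kappa=0$, gives
\[
\frac{T_1-T_0}{\beta(k/n)}=(1+\oP(1))\frac{\sqrt k\,\log\lambda}{\log(n/k)}+Z_n',
\]
where $Z_n'$ has a non-degenerate centred normal limit. If $k/\log^2n$ stays away from zero along a subsequence, then the upper limit of $\PP(T_1<T_0)$ along it is less than $1/2$. Exactness would give $\PP(T_1<T_0)=\EE[R_n]/B\to1/2$, so the construction is not exact.
\end{proof}

\section*{\bf References}
\def\hang{\hangindent=\parindent\noindent}

\hang Athreya, K.B. (1987). Bootstrap of the mean in the infinite variance case. \textit{Annals of Statistics} 15, 724--731.

\hang Bai, S., Taqqu, M.S., Zhang, T. (2016). A unified approach to self-normalized block sampling. \textit{Stochastic Processes and their Applications} 126, 2465--2493.

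\hang Bertail, P., Politis, D.N., Romano, J.P. (1999). On subsampling estimators with unknown rate of convergence. \textit{Journal of the American Statistical Association} 94, 569--579.

\hang Bingham, N.H., Goldie, C.M., Teugels, J.L. (1987). \textit{Regular Variation.} Cambridge University Press, Cambridge.

\hang Brahimi, B., Meraghni, D., Necir, A., Yahia, D. (2013). A bias-reduced estimator for the mean of a heavy-tailed distribution with an infinite second moment. \textit{Journal of Statistical Planning and Inference} 143, 1064--1081.

\hang Canay, I.A., Romano, J.P., Shaikh, A.M. (2017). Randomization tests under an approximate symmetry assumption. \textit{Econometrica} 85, 1013--1030.

\hang Chiang, H.D., Sasaki, Y., Wang, Y. (2023). Genuinely robust inference for clustered data. arXiv:2308.10138.

\hang Cs\"org\H o, M., Cs\"org\H o, S., Horv\'ath, L., Mason, D.M. (1986). Normal and stable convergence of integral functions of the empirical distribution function. \textit{Annals of Probability} 14, 86--118.

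\hang Dufour, J.-M. (1997). Some impossibility theorems in econometrics with applications to structural and dynamic models. \textit{Econometrica} 65, 1365--1387.

\hang Dwass, M. (1957). Modified randomization tests for nonparametric hypotheses. \textit{Annals of Mathematical Statistics} 28, 181--187.

\hang Fieller, E.C. (1954). Some problems in interval estimation. \textit{Journal of the Royal Statistical Society, Series B} 16, 175--185.

\hang Gin\'e, E., G\"otze, F., Mason, D.M. (1997). When is the Student $t$-statistic asymptotically standard normal? \textit{Annals of Probability} 25, 1514--1531.

\hang Gleser, L.J., Hwang, J.T. (1987). The nonexistence of $100(1-\alpha)\%$ confidence sets of finite expected diameter in errors-in-variables and related models. \textit{Annals of Statistics} 15, 1351--1362.

\hang de Haan, L., Ferreira, A. (2006). \textit{Extreme Value Theory: An Introduction.} Springer, New York.

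\hang Hall, P., LePage, R. (1996). On bootstrap estimation of the distribution of the Studentized mean. \textit{Annals of the Institute of Statistical Mathematics} 48, 403--421.

\hang Hall, P., Welsh, A.H. (1984). Best attainable rates of convergence for estimates of parameters of regular variation. \textit{Annals of Statistics} 12, 1079--1084.

\hang Ibragimov, R., M\"uller, U.K. (2010). $t$-statistic based correlation and heterogeneity robust inference. \textit{Journal of Business and Economic Statistics} 28, 453--468.

\hang Jones, B.L., Zitikis, R. (2003). Empirical estimation of risk measures and related quantities. \textit{North American Actuarial Journal} 7 (4), 44--54.

\hang Kuchibhotla, A.K., Balakrishnan, S., Wasserman, L. (2024). The HulC: confidence regions from convex hulls. \textit{Journal of the Royal Statistical Society, Series B} 86, 586--622.

\hang Mason, D.M., Shorack, G.R. (1992). Necessary and sufficient conditions for asymptotic normality of $L$-statistics. \textit{Annals of Probability} 20, 1779--1804.

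\hang M\"uller, U.K. (2020). A more robust $t$-test. arXiv:2007.07065.

\hang Necir, A., Zitikis, R. (2011). Coupled risk measures and their empirical estimation when losses follow heavy-tailed distributions. arXiv preprint, May 2011.

\hang Peng, L. (2001). Estimating the mean of a heavy tailed distribution. \textit{Statistics and Probability Letters} 52, 255--264.

\hang Peng, L. (2004). Empirical-likelihood-based confidence interval for the mean with a heavy-tailed distribution. \textit{Annals of Statistics} 32, 1192--1214.

\hang Romano, J.P., Wolf, M. (1999). Subsampling inference for the mean in the heavy-tailed case. \textit{Metrika} 50, 55--69.

\hang Rosenlicht, M. (1983). Hardy fields. \textit{Journal of Mathematical Analysis and Applications} 93, 297--311.

\hang Shorack, G.R., Wellner, J.A. (1986). \textit{Empirical Processes with Applications to Statistics.} Wiley, New York.

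\end{document}
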